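# THE BUDGET SETS THE RATE: OPTIMAL CROSS-GROUP PRECONDITIONING AT PRESCRIBED RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preconditioner for a model with many parameter groups can afford to couple only a few directions from each group. For two groups, a singular value decomposition selects the best directions. For more groups, that rule can lose an unbounded factor. We give an exact variational formula for the smallest local contraction factor, valid for any number of groups and any number of directions per group. We then give a deterministic polynomial-time algorithm whose contraction factor and condition number are within absolute constants of optimal. It increases none of the prescribed ranks, and the constants are independent of the Hessian, the dimension, the ranks, and the number of groups. Some constant loss is necessary, since approximating the optimal contraction factor within 1.09 is NP-hard. The method also gives a near-optimal global rate for losses whose Hessians lie between two positive-definite matrices.

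## 1 INTRODUCTION

Multi-task and mixture-of-experts models divide their parameters into shared layers, heads, experts, and routers. Preconditioning these groups separately ignores the curvature between them, while representing all of that curvature is too expensive. A natural compromise lets each group interact with the others through a few directions. The CoPEN optimizer of Anonymous (2027), for example, keeps at most three per group.

Two lines of work analyze this compromise. In optimization, Theorem 1 of Anonymous (2027) considers two groups with normalized cross-curvature $C$ and $\rho=\|C\|$. It shows that an approximation $\widehat C$ with $\|C-\widehat C\|<\rho(1-\|\widehat C\|)$ improves on the block-diagonal contraction factor $\rho$. Its extension to more groups evaluates a preconditioner that is already given. In numerical linear algebra, the best low-rank coupling is known for two groups (Agullo et al., 2018). Neither line determines the best rate for many groups or shows how to approach it.

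We study the best rate under a *coupling budget*, which allows group $i$ to use $k_i$ directions. The directions, their coupling, and the within-group blocks are all optimized. This problem is nonconvex, and it does not separate across groups, because small interactions omitted by many groups can add up along one joint direction. We eliminate the preconditioner and work with the directions it leaves uncoupled. The optimal rate then becomes the minimum of a single matrix norm.

This formula turns preconditioner design into a load-balancing problem in which each group contributes a positive-semidefinite matrix. We solve a fractional version and round it, without changing any rank, by one application of the algorithmic Kadison–Singer theorem.

The paper makes three contributions:

- **An exact rate for every budget.** Theorem 1 replaces the two-group sufficient condition by a necessary and sufficient condition for any target rate and any partition.
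- **Constant-factor optimality at the prescribed ranks.** Theorem 2 computes a preconditioner within an absolute constant of the best one. Theorem 3 rules out an approximation scheme for the contraction factor unless P = NP.
- **A global guarantee.** Theorem 4 removes the need for a nearby initialization when the Hessian has uniform matrix bounds.

## 2 RELATED WORK

**Block and low-rank preconditioning.** With no coupling, the optimal preconditioner is described by linear matrix inequalities (Jambulapati et al., 2023; Li, 2026). Xia & Xin (2017) analyze truncation of the scaled off-diagonal block, and Agullo et al. (2018) identify the condition-optimal low-rank approximation for two blocks. For many blocks, Xing et al. (2021) compress each scaled block row and preserve positive definiteness. Section 6 shows that this rule has no bounded approximation ratio.

Our class of matrices is the one-level hierarchically semiseparable format. Amsel et al. (2026) obtain a constant-factor approximation for it in the Frobenius norm, which does not control the condition number. Spectral coarse spaces bound the condition number through a threshold (Al Daas & Jolivet, 2022), without comparison to the best space of prescribed size. To our knowledge, Theorem 2 is the first constant-factor guarantee for the condition number with arbitrarily many groups and prescribed nonzero ranks.

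**Matrix extension and spectral rounding.** The extension step in Theorem 1 is a form of Krein's theorem (see Davis et al., 1982), and its one-vector case is close to the quasi-Newton updates of Davidon (1975). Trace minimization with an indefinite normalization is due to Kovač-Striko & Veselić (1995). Guessing the optimum and excluding oversized choices follows Lenstra et al. (1990). Our fractional solver combines matrix multiplicative weights (Arora & Kale, 2007) with the step rule of Garg & Könemann (2007).

For rounding, we use the theorem of Marcus et al. (2015) and its recent algorithmic versions (Ezeunala & Jiang, 2026; Simple Walk, 2026; see also Kathuria, 2026) as black boxes. The new part is the reduction from optimal coupling to these tools.

## 3 PROBLEM DEFINITION

### 3.1 Parameter groups and local contraction

Partition $\theta\in\mathbb R^n$ into $m$ groups of sizes $n_1,\dots,n_m$. Let $L$ be $C^2$ near a stationary point $\theta_*$ with $A=\nabla^2L(\theta_*)\succ0$. Consider

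$$\theta_{t+1}=\theta_t-M(\theta_t)^{-1}\nabla L(\theta_t),$$

where $M(\theta)$ is continuous and symmetric positive definite (SPD), and the step size is absorbed into it. For $M=M(\theta_*)$ and $\|x\|_A=(x^\top Ax)^{1/2}$, define

$$\varepsilon(M)=\|I-M^{-1}A\|_A,\qquad \kappa(M)=\frac{\lambda_{\max}(M^{-1}A)}{\lambda_{\min}(M^{-1}A)}.$$

One step maps the error $e$ to $(I-M^{-1}A)e+o(\|e\|)$. Thus $\varepsilon(M)$ is exactly the worst-case one-step factor as $e\to0$. For every $q\in(\varepsilon(M),1)$, all sufficiently close initializations satisfy $\|\theta_t-\theta_*\|_A\le q^t\|\theta_0-\theta_*\|_A$.

### 3.2 Coupling budgets

Fix integers $0\le k_i\le n_i$, and write $d_i=n_i-k_i$ and $k_{\max}=\max_i k_i$. A matrix $M$ *has budget $k$* if, for each $i$, its off-diagonal block column $(M_{ji})_{j\ne i}$ has rank at most $k_i$. Let $\mathcal M_k$ be the set of SPD matrices with budget $k$. Equivalently, these are the SPD matrices

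$$M=\Delta+QZQ^\top,\qquad Q=\operatorname{diag}(Q_1,\dots,Q_m), \tag{1}$$

with $\Delta$ block diagonal, $Z$ symmetric, and $Q_i\in\mathbb R^{n_i\times k_i}$ of full column rank. Since $\mathcal M_k$ is closed under positive scaling, the optimal values satisfy

$$\kappa_k=\inf_{M\in\mathcal M_k}\kappa(M),\qquad \varepsilon_k=\inf_{M\in\mathcal M_k}\varepsilon(M)=\frac{\kappa_k-1}{\kappa_k+1}.$$

We measure contraction on the increasing scale

$$\psi(\varepsilon)=\frac{2}{\sqrt{1-\varepsilon^2}}-2=z+\frac1z-2,\qquad z=\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}. \tag{2}$$

This behaves like $\varepsilon^2$ when convergence is fast and like the square root of the condition number when it is slow. A multiplicative bound on $\psi$ is therefore informative in both regimes.

## 4 HOW THE COUPLING BUDGET LIMITS OPTIMIZATION

### 4.1 What is the best rate for a given budget?

A preconditioner with budget $k$ leaves $d_i$ directions of group $i$ uncoupled. We record these directions in $W_i$ and their images in $U_i$. A *pair* consists of block-diagonal matrices $U,W$ with blocks $U_i,W_i\in\mathbb R^{n_i\times d_i}$. It is *admissible* if $U^\top W=I$. Its cost, in the spectral norm, is

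$$\operatorname{cost}(U,W)=\|A^{-1/2}U-A^{1/2}W\|^2.$$

**Theorem 1** (Optimal local contraction)**.** *For every $A\succ0$, every partition, and every budget,*

$$\psi(\varepsilon_k)=\min_{(U,W)\ \mathrm{admissible}}\operatorname{cost}(U,W). \tag{3}$$

*If an admissible pair has cost $z+z^{-1}-2$ with $z\ge1$, then*

$$M=\frac{z+z^{-1}}2\Big[z^{-1}A+V(W^\top V)^+V^\top\Big],\qquad V=U-z^{-1}AW, \tag{4}$$

*belongs to $\mathcal M_k$ and satisfies $\psi(\varepsilon(M))\le\operatorname{cost}(U,W)$. In particular, $\varepsilon_k$ is attained. If the matrices $Q_i$ in Eq. (1) are prescribed, the same statements hold with the added constraints $Q_i^\top W_i=0$.*

The theorem says that a factor $q<1$ is achievable exactly when some admissible pair satisfies

$$U^\top A^{-1}U+W^\top AW\preceq\frac{2}{\sqrt{1-q^2}}\,I.$$

Taking $q$ to be the block-diagonal factor and making the inequality strict characterizes when the budget improves convergence. The proof is in Appendix A.2.

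### 4.2 Can the best coupling be found efficiently?

The minimization in Eq. (3) is still nonconvex, but it can be solved within a constant factor. Running times below count exact arithmetic operations, comparisons, elementary functions, and symmetric eigendecompositions. Set

$$c_k=\min\{4.2\,(k_{\max}+1),\ 425\}.$$

**Theorem 2** (Near-optimal coupling at prescribed rank)**.** *Given $A\succ0$, a partition, and a budget $k$, a deterministic polynomial-time algorithm returns $\ell\ge0$ and $M\in\mathcal M_k$ with the following properties.*

*(a) The optimum satisfies $\ell\le\psi(\varepsilon_k)\le24\,\ell$.*

*(b) The output satisfies $\psi(\varepsilon(M))\le c_k\ell$. Consequently,*

$$\varepsilon(M)\le\sqrt{c_k}\,\varepsilon_k,\qquad \kappa(M)\le c_k^2\,\kappa_k. \tag{5}$$

*(c) Every matrix $P$ with budget $k$ and $\|I-PA\|_A<1$, symmetric or not, satisfies $\ell\le\psi(\|I-PA\|_A)$.*

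Part (c) extends the comparison to all linear updates $\theta-P\nabla L(\theta)$ in which group $i$ shares at most $k_i$ linear measurements of its gradient. This includes a CoPEN correction applied after a frozen linear block-diagonal preconditioner. For three directions per group, $c_k=16.8$.

The approximation factor cannot be made arbitrarily close to one.

**Theorem 3** (Hardness of optimal coupling)**.** *It is NP-hard to approximate $\varepsilon_k$ within a factor $1.09$, even for rational $A$ with all $n_i\le3$ and $k_i\le2$.*

The hard instances have multi-task structure: the task groups interact only through shared coordinates. The proofs are in Appendices A.3–A.5.

### 4.3 What remains true far from the minimum?

Suppose that $L$ is $C^2$ and $0\prec A_-\preceq\nabla^2L(\theta)\preceq A_+$ for all $\theta$. Define

$$\kappa_\pm(M)=\frac{\lambda_{\max}(M^{-1}A_+)}{\lambda_{\min}(M^{-1}A_-)}.$$

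**Theorem 4** (Near-optimal global contraction)**.** *Given $A_-$, $A_+$, a partition, and a budget $k$, a deterministic polynomial-time algorithm returns $M\in\mathcal M_k$ with*

$$\kappa_\pm(M)\le(2c_k+1)^2\inf_{M'\in\mathcal M_k}\kappa_\pm(M').$$

*For every such loss, with minimizer $\theta_*$, and every initialization, the iteration with this constant preconditioner satisfies*

$$\|\theta_t-\theta_*\|_M\le\left(\frac{\kappa_\pm(M)-1}{\kappa_\pm(M)+1}\right)^t\|\theta_0-\theta_*\|_M.$$

No preconditioner $M'$ with a fixed step size has asymptotic factor below $(\kappa_\pm(M')-1)/(\kappa_\pm(M')+1)$ on both quadratics with Hessians $A_-$ and $A_+$. Hence $\kappa_\pm$ is the right benchmark for this class of losses. The proof is in Appendix A.6.

## 5 PRECONDITIONING WITHIN A BUDGET

**From pairs to loads.** Let $E_i:\mathbb R^{n_i}\to\mathbb R^n$ be the inclusion of group $i$, and put

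$$F_i=\begin{pmatrix}A^{-1/2}E_i&-A^{1/2}E_i\end{pmatrix},\qquad J_i=\frac12\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad T_i=\begin{pmatrix}U_i\\W_i\end{pmatrix}. \tag{6}$$

Weakening $U^\top W=I$ to $U^\top W+W^\top U=2I$ turns Eq. (3) into the *allocation problem*

$$\omega=\min\Big\{\Big\|\sum_iF_iT_iT_i^\top F_i^\top\Big\|:\ T_i^\top J_iT_i=I_{d_i}\text{ for all }i\Big\}. \tag{7}$$

This weakening loses at most a factor of two.

**Excluding oversized directions.** A fractional solution could place a small weight on a direction with a very large load, which would make rounding costly. For a trial value $\tau$, we therefore replace $J_i$ by

$$S_i=J_i-H_i/\tau,\qquad H_i=F_i^\top F_i. \tag{8}$$

On any subspace where $S_i$ is positive definite, every $J_i$-unit vector $t$ has $\|F_it\|^2\le\tau$. Each group's subproblem remains an eigenvalue problem.

**Rounding at fixed rank.** From the fractional solution we build matrices $T_i=\sum_js_{ij}t_{ij}o_{ij}^\top$ that are feasible for every choice of signs $s_{ij}$. The signs can then be chosen solely to control the total load.

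**Algorithm 1** Near-optimal coupling

**Require:** $A\succ0$, partition, budget $k$

1. Split off uncoupled directions (Appendix A.4) and form Eq. (6).
2. Increase $\tau$ by factors of $1.01$ until the fractional solver succeeds (Lemma A.4).
3. Extract weighted $J_i$-orthonormal vectors in each group (Lemma A.5).
4. Round by largest weights and by signing, and keep the cheaper result (Proposition A.1).
5. Convert the result to an admissible pair (Lemma A.6).
6. **Return** $\ell=\tau/2.02$ and $M$ from Eq. (4), with the uncoupled directions restored.

## 6 WORKED EXAMPLES

**Two groups.** Normalize $A_{11}$ and $A_{22}$ to identities, and let $C=A_{12}$ and $r=\min(k_1,k_2)$. Then $\varepsilon_k=\sigma:=\sigma_{r+1}(C)$, in agreement with Agullo et al. (2018). Indeed, truncating $C$ to rank $r$ leaves the preconditioned eigenvalues $1$ and $1\pm\sigma_j(C)$ for $j>r$. Conversely, if $\sigma>0$, any $M_{12}$ of rank at most $r$ annihilates a unit vector $y$ with $\|Cy\|\ge\sigma$, and Eq. (9) below gives the lower bound.

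For comparison, the proof of Theorem 1 in Anonymous (2027) gives the bound $\|C-\widehat C\|/(1-\|\widehat C\|)$. For $\widehat C$ of rank at most $r$, this is at least $\sigma/(1-\rho+\sigma)$. It tends to one as $\rho\to1$ with $\sigma>0$ fixed, although the optimal factor stays equal to $\sigma$.

**Four groups.** Give each group two coordinates and budget one. Let $A=A'\oplus A''$, where $A'$ acts on the first coordinates and $A''$ on the second:

$$A'=I_2\otimes\begin{pmatrix}1&3/4\\3/4&1\end{pmatrix},\qquad A''=(1+b)I_4-b\mathbf1\mathbf1^\top,\qquad 0<b<\tfrac13.$$

Each off-diagonal block row has two orthogonal rows, of norms $3/4$ and $\sqrt3\,b<3/4$. Scaled block-row truncation therefore returns $A'\oplus I$, whose preconditioned condition number is $(1+b)/(1-3b)$. This diverges as $b\to1/3$, while $I\oplus A''\in\mathcal M_k$ achieves $7$. Theorem 2 gives a bound uniform in $b$.

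## 7 CONCLUSION

The best contraction factor under a coupling budget has an exact variational description. It can be approximated within an absolute constant at the prescribed ranks, and it has no approximation scheme unless P = NP. The constants are large and have not been optimized. The algorithm uses the full Hessian and exact arithmetic, so it provides a benchmark for scalable methods and is not itself a training-scale optimizer. The best approximation constant and a matrix-free version of the guarantee are left open.

## REFERENCES

E. Agullo, E. Darve, L. Giraud, and Y. Harness. Low-rank factorizations in data sparse hierarchical algorithms for preconditioning symmetric positive definite matrices. *SIAM J. Matrix Anal. Appl.*, 39, 2018.

H. Al Daas and P. Jolivet. A robust algebraic multilevel domain decomposition preconditioner for sparse symmetric positive definite matrices. *SIAM J. Sci. Comput.*, 44, 2022.

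N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson. Quasi-optimal hierarchically semi-separable matrix approximation. *SIAM J. Matrix Anal. Appl.*, 47, 2026.

Anonymous. The coupling is the lever: Cross-group geometry for joint optimization. Under review at ICLR, 2027.

S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

N. N. Chan and K.-H. Li. Diagonal elements and eigenvalues of a symmetric matrix. *J. Math. Anal. Appl.*, 91, 1983.

W. C. Davidon. Optimally conditioned optimization algorithms without line searches. *Math. Programming*, 9, 1975.

C. Davis, W. M. Kahan, and H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.*, 19, 1982.

E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 37, 2007.

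A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

T. Kathuria. A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture. arXiv:2609.18913, 2026.

J. Kovač-Striko and K. Veselić. Trace minimization and definiteness of symmetric pencils. *Linear Algebra Appl.*, 216, 1995.

J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming*, 46, 1990.

Z. Li. Structured preconditioning in affine-invariant geometry: Projection, certificates, and Kronecker separation. arXiv:2607.12286, 2026.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

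[Simple Walk, 2026] A simple walk for algorithmic Kadison–Singer. arXiv:2612.50729.

C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8, 1984.

J. Xia and Z. Xin. Effective and robust preconditioning of general SPD matrices via structured incomplete factorization. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

X. Xing, H. Huang, and E. Chow. Efficient construction of an HSS preconditioner for symmetric positive definite $\mathcal H^2$ matrices. arXiv:2011.07632, 2021.

## A PROOFS

### A.1 NOTATION AND CITED RESULTS

Unmarked norms are Euclidean or spectral, and $B^+$ is the pseudoinverse. An empty matrix has norm zero. If $U^\top W+W^\top U=2I$, then

$$\operatorname{cost}(U,W)\le p\iff U^\top A^{-1}U+W^\top AW\preceq(2+p)I.$$

We also use Wielandt's inequality:

$$x^\top My=0\quad\Longrightarrow\quad |x^\top Ay|\le\varepsilon(M)\|x\|_A\|y\|_A. \tag{9}$$

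To check it, assume $\varepsilon=\varepsilon(M)<1$ and $\|x\|_A=\|y\|_A=1$. The vectors $x\pm y$ have equal $M$-norms. Their squared $A$-norms $2(1\pm x^\top Ay)$ thus have ratio at most $(1+\varepsilon)/(1-\varepsilon)$.

**Fact 1** (Marcus et al., 2015, Theorem 1.4)**.** Let $v_j$ be independent, finitely supported random vectors with $\sum_j\mathbb E v_jv_j^\top\preceq aI$ and $\mathbb E\|v_j\|^2\le b$. Some outcome satisfies $\|\sum_jv_jv_j^\top\|\le(\sqrt a+\sqrt b)^2$.

The original statement assumes that the expectations sum to $I$. This form follows by scaling and adding short deterministic vectors.

**Fact 2** (Algorithmic rank-one signing)**.** Given rational positive-semidefinite matrices $G_j$ of rank at most one, a deterministic polynomial-time algorithm finds signs $s_j$ with $\|\sum_js_jG_j\|\le\beta\|\sum_jG_j^2\|^{1/2}$.

This holds with $\beta=13$ by Ezeunala & Jiang (2026, Theorem 1.1), and with $\beta=5$ by Simple Walk (2026, Theorem 1). Our proof gives $17\beta^2$ as the second entry in $c_k$, and the stated value uses $\beta=5$. Parts (a) and (c) of Theorem 2 and the factor $4.2(k_{\max}+1)$ do not use Fact 2.

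**Fact 3** (Constructive Schur–Horn theorem; Chan & Li, 1983)**.** If $x_j\in[0,1]$ have integer sum $d$, one can compute in polynomial time vectors $o_j\in\mathbb R^d$ with $\|o_j\|^2=x_j$ and $\sum_jo_jo_j^\top=I_d$.

**Fact 4** (Tovey, 1984)**.** Satisfiability is NP-complete for formulas with two or three distinct variables per clause and at most three occurrences of each variable.

### A.2 PROOF OF THEOREM 1

**Lemma A.1** (From an update to a pair)**.** *Suppose $\|I-PA\|_A=\varepsilon<1$, and $(U_0,W_0)$ is a pair with $U_0$ of full column rank and $W_0=PU_0$. There is a pair $(U,W)$ with the same column spaces, $U^\top W+W^\top U=2I$, and cost at most $\psi(\varepsilon)$. It is admissible if $P$ is symmetric.*

*Proof.* Applying $\|I-A^{1/2}PA^{1/2}\|=\varepsilon$ to $A^{-1/2}U_0$ gives

$$(1-\varepsilon^2)U_0^\top A^{-1}U_0+W_0^\top AW_0\preceq U_0^\top W_0+W_0^\top U_0.$$

Put $U_1=\sqrt{1-\varepsilon^2}\,U_0$ and $N=\frac12(U_1^\top W_0+W_0^\top U_1)$. The inequality becomes

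$$U_1^\top A^{-1}U_1+W_0^\top AW_0\preceq(2+\psi(\varepsilon))N.$$

Hence the block-diagonal matrix $N$ is positive definite. Take $U=U_1N^{-1/2}$ and $W=W_0N^{-1/2}$. If $P$ is symmetric, so is $U^\top W$, which therefore equals $I$. □

**Lemma A.2** (Symmetric extension)**.** *Let $0\prec B_0\prec B_1$, let $(U,W)$ be admissible, and put $V=U-B_0W$. Suppose*

$$V^\top(B_1-B_0)^{-1}V+W^\top B_0W\preceq I. \tag{10}$$

*Then $M_0=B_0+V(W^\top V)^+V^\top$ satisfies $M_0W=U$, $B_0\preceq M_0\preceq B_1$, and $M_0\in\mathcal M_k$.*

*Proof.* The matrix $N=W^\top V=I-W^\top B_0W$ is symmetric and dominates $V^\top(B_1-B_0)^{-1}V$. Thus $N\succeq0$ and $\ker N\subseteq\ker V$. It follows that $M_0\succeq B_0$ and $M_0W=B_0W+VN^+N=U$.

The same domination gives $\|(B_1-B_0)^{-1/2}V(N^+)^{1/2}\|\le1$, so $M_0\preceq B_1$. Finally, $(M_0)_{ji}W_i=0$ for $j\ne i$, and $W_i$ has rank $d_i$. Hence $M_0$ has budget $k$. □

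*Proof of Theorem 1.* **Step 1: Lower bound.** Let $M\in\mathcal M_k$ have $\varepsilon(M)<1$. For each $i$, choose $d_i$ independent vectors annihilated by all $M_{ji}$ with $j\ne i$, and collect them in $W_0$. Then $U_0=MW_0$ is block diagonal. Lemma A.1 with $P=M^{-1}$ gives an admissible pair of cost at most $\psi(\varepsilon(M))$.

**Step 2: Upper bound.** Take an admissible pair of cost $z+z^{-1}-2$. If $z=1$, then $U=AW$, and Eq. (4) returns $A\in\mathcal M_k$. Otherwise set $B_0=A/z$ and $B_1=zA$. Expanding the left side of Eq. (10) gives

$$\frac{U^\top A^{-1}U+W^\top AW-2z^{-1}I}{z-z^{-1}}\preceq I.$$

By Lemma A.2, the spectrum of $M_0^{-1}A$ lies in $[1/z,z]$. The scaling in Eq. (4) then gives $\varepsilon(M)\le(z-z^{-1})/(z+z^{-1})$. By Eq. (2), this is the claimed bound.

**Step 3: Attainment and prescribed directions.** The admissible pairs form a nonempty closed set. A bound on the cost bounds $U^\top A^{-1}U+W^\top AW$, so the minimum exists.

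A symmetric matrix has the form (1) with given $Q_i$ exactly when $M_{ji}$ vanishes on $\ker Q_i^\top$ for all $j\ne i$. Both steps preserve the column space of $W$, which proves the last assertion. □

### A.3 SOLVING THE ALLOCATION PROBLEM

In this section, $F_i$ are arbitrary injective matrices with $N$ rows. Each $J_i$ is symmetric with exactly $n_i$ positive eigenvalues, and $1\le d_i=n_i-k_i\le n_i$. Injectivity ensures that the minimum in Eq. (7) exists and is positive.

**Lemma A.3** (Indefinite trace minimization)**.** *Let $B\succ0$ and let $S$ be symmetric. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $B^{-1/2}SB^{-1/2}$, with orthonormal eigenvectors $e_j$. The equation $T^\top ST=I_d$ is solvable exactly when $\mu_d>0$. In that case*

$$T=B^{-1/2}\big(e_1/\sqrt{\mu_1},\dots,e_d/\sqrt{\mu_d}\big)$$

*minimizes both the trace and the norm of $T^\top BT$ among all solutions.*

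*Proof.* For any solution $T$, the matrix $O=B^{1/2}T(T^\top BT)^{-1/2}$ has orthonormal columns, and $O^\top B^{-1/2}SB^{-1/2}O=(T^\top BT)^{-1}$. By Cauchy interlacing, the $j$th largest eigenvalue of this positive-definite matrix is at most $\mu_j$. The displayed choice gives equality for every $j\le d$. □

**Lemma A.4** (Fractional allocation)**.** *Given $\tau>0$, define $S_i$ by Eq. (8). A polynomial-time procedure either correctly reports $\tau<2\omega$, or returns positive weights $p_t$ summing to one and matrices $T_i^{(t)}$ such that*

$$T_i^{(t)\top}S_iT_i^{(t)}=I_{d_i},\qquad \sum_iF_i\Gamma_iF_i^\top\preceq1.02\,\tau I,\qquad \Gamma_i:=\sum_tp_tT_i^{(t)}T_i^{(t)\top}.$$

*Proof.* **Step 1: Procedure.** Set $\delta=0.01$, $\Sigma=0\in\mathbb R^{N\times N}$, and $a=0$. While $a<\delta^{-1}\log(2N)$, do the following.

Put $\Omega=e^\Sigma/\operatorname{tr}e^\Sigma$. Compute each $T_i$ from Lemma A.3 with $B=F_i^\top\Omega F_i$ and $S=S_i$, and let $\Phi=\tau^{-1}\sum_iF_iT_iT_i^\top F_i^\top$. Report $\tau<2\omega$ if some subproblem is infeasible or $\operatorname{tr}(\Omega\Phi)>1$. Otherwise update

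$$\alpha=\frac{\delta}{\max\{1,\|\Phi\|\}},\qquad \Sigma\leftarrow\Sigma+\alpha\Phi,\qquad a\leftarrow a+\alpha.$$

On termination, give iteration $t$ the weight $p_t=\alpha_t/a$.

**Step 2: Correctness of a report.** Suppose $\tau\ge2\omega$, and let $T_i^*$ solve Eq. (7). Then $T_i^{*\top}H_iT_i^*\preceq\omega I$, so $N_i=T_i^{*\top}S_iT_i^*\succeq I/2$. The matrices $T_i^*N_i^{-1/2}$ are feasible for the subproblems, and

$$\sum_iF_iT_i^*N_i^{-1}T_i^{*\top}F_i^\top\preceq2\omega I\preceq\tau I.$$

By minimality, $\operatorname{tr}(\Omega\Phi)\le1$ at every iteration. No report is made.

**Step 3: Load and running time.** Since $0\preceq\alpha\Phi\preceq\delta I$, we have $e^{\alpha\Phi}\preceq I+(1+\delta)\alpha\Phi$. The Golden–Thompson inequality gives

$$\operatorname{tr}e^{\Sigma+\alpha\Phi}\le\operatorname{tr}(e^\Sigma e^{\alpha\Phi})\le e^{(1+\delta)\alpha}\operatorname{tr}e^\Sigma.$$

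Thus $\|\Sigma\|\le\log N+(1+\delta)a$ throughout. At termination $\|\Sigma\|/a\le1+2\delta$, which is the required load bound. Each iteration increases $a+\operatorname{tr}\Sigma$ by at least $\delta$, and this quantity stays $O(N\log N)$. There are therefore $O(N\log N)$ iterations. □

The subspaces used in different iterations may together span directions on which $S_i$ is negative. The next lemma replaces them by a single orthonormal system. We omit the group index.

**Lemma A.5** (Extraction of an orthonormal system)**.** *From the output of Lemma A.4, one can compute vectors $t_1,\dots,t_q$ and weights $1\ge x_1\ge\dots\ge x_q\ge0$, with $d\le q\le d+k$, such that*

$$t_j^\top Jt_l=\delta_{jl},\qquad \|Ft_j\|^2\le\tau,\qquad \sum_jx_j=d,\qquad \sum_jx_jt_jt_j^\top\preceq\Gamma.$$

*Proof.* **Step 1: A common positive subspace.** Let $Z=(\sqrt{p_1}T^{(1)},\sqrt{p_2}T^{(2)},\dots)$, so that $\Gamma=ZZ^\top$. Write the positive part of $Z^\top SZ$ as $O\Lambda O^\top$, with $O^\top O=I_q$ and $\Lambda\succ0$ diagonal. Put

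$$B=ZO\Lambda^{-1/2},\qquad Y=\Lambda^{1/2}O^\top=(Y_1,Y_2,\dots),$$

where each $Y_t$ has $d$ columns. Then $B^\top SB=I_q$ and $BYY^\top B^\top=ZOO^\top Z^\top\preceq\Gamma$.

**Step 2: Weights.** Since $Y^\top Y\succeq Z^\top SZ$, its diagonal blocks satisfy $Y_t^\top Y_t\succeq p_tI_d$. Hence $Y_tY_t^\top\succeq p_t\Pi_t$, where $\Pi_t$ is the rank-$d$ orthogonal projector onto the range of $Y_t$. The matrix $X=\sum_tp_t\Pi_t$ therefore satisfies

$$0\preceq X\preceq I,\qquad \operatorname{tr}X=d,\qquad BXB^\top\preceq\Gamma.$$

Let $x_j$ be its eigenvalues in decreasing order.

**Step 3: Normalization.** Put $R=B^\top JB=I+B^\top HB/\tau\succeq I$ and $\widetilde B=BR^{-1/2}$. Then

$$\widetilde B^\top J\widetilde B=I,\qquad \widetilde B^\top H\widetilde B=\tau(I-R^{-1})\preceq\tau I.$$

The matrix $R^{1/2}XR^{1/2}$ has the same eigenvalues as $X^{1/2}RX^{1/2}\succeq X$. Its orthonormal eigenvectors $e_j$, in decreasing order of eigenvalue, thus satisfy $\sum_jx_je_je_j^\top\preceq R^{1/2}XR^{1/2}$. The vectors $t_j=\widetilde Be_j$ have the stated properties. They span a subspace on which $J$ is positive definite, so $q\le d+k$. □

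**Proposition A.1** (Integral allocation)**.** *In deterministic polynomial time, one can compute $\ell$ with $\ell\le\omega\le12\ell$ and a feasible point of Eq. (7) with value at most $c_k\ell/2$.*

*Proof.* **Step 1: Choice of $\tau$.** Use Lemma A.3 to compute

$$\omega_0=\max_i\ \min_{T^\top J_iT=I_{d_i}}\|F_iT\|^2.$$

Then $\omega_0\le\omega\le m\omega_0$. Run Lemma A.4 with $\tau=2\omega_0(1.01)^h$ for $h=0,1,\dots$, stopping at the first success. This takes $O(1+\log m)$ trials and gives $\ell:=\tau/2.02\le\omega$.

Apply Lemma A.5 in each group, discard zero weights, and put $v_{ij}=F_it_{ij}/\sqrt\tau$. We obtain

$$0<\|v_{ij}\|\le1,\qquad \sum_{i,j}x_{ij}v_{ij}v_{ij}^\top\preceq1.02\,I. \tag{11}$$

Any $d_i$ distinct vectors $t_{ij}$ form a feasible $T_i$.

**Step 2: Upper bound on the optimum.** Within group $i$, place each index of weight at least $1/2$ in its own bucket. Collect the other indices greedily, closing a bucket as soon as its weight reaches $1/2$. Every closed bucket has weight in $[1/2,1]$, and less than $1/2$ remains. There are thus at least $d_i$ buckets. Keep exactly $d_i$.

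Independently choose one index from each bucket, with probability proportional to its weight. Index $(i,j)$ is chosen with probability at most $2x_{ij}$. Fact 1 and Eq. (11) give

$$\omega\le(\sqrt{2.04}+1)^2\tau<5.9\,\tau<12\,\ell.$$

This step is used only in the analysis.

**Step 3: Rounding by largest weights.** In group $i$, the weights with $j\ge d_i$ sum to at least one, and there are at most $k_i+1$ of them. Hence $x_{i,d_i}\ge1/(k_i+1)$. Choosing the first $d_i$ vectors in every group gives value at most

$$1.02\,(k_{\max}+1)\tau\le2.1\,(k_{\max}+1)\ell.$$

**Step 4: Rounding by signing.** By Fact 3, choose $o_{ij}\in\mathbb R^{d_i}$ with $\|o_{ij}\|^2=x_{ij}$ and $\sum_jo_{ij}o_{ij}^\top=I$. For any signs, the matrix

$$T_i=\sum_js_{ij}t_{ij}o_{ij}^\top$$

satisfies $T_i^\top J_iT_i=\sum_jo_{ij}o_{ij}^\top=I$. Regard $o_{ij}$ as a vector in $\bigoplus_i\mathbb R^{d_i}$. The value in Eq. (7) is then $\tau\|\sum_{i,j}s_{ij}v_{ij}o_{ij}^\top\|^2$. Define

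$$y_{ij}=\begin{pmatrix}\|o_{ij}\|\,v_{ij}\\ \|v_{ij}\|\,o_{ij}\end{pmatrix},\qquad G_{ij}=\frac{y_{ij}y_{ij}^\top}{\|v_{ij}\|\,\|o_{ij}\|}.$$

The upper-right block of $G_{ij}$ is $v_{ij}o_{ij}^\top$, and $G_{ij}^2=2y_{ij}y_{ij}^\top$. The norm of a positive-semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Therefore

$$\Big\|\sum G_{ij}^2\Big\|\le2\Big\|\sum x_{ij}v_{ij}v_{ij}^\top\Big\|+2\Big\|\sum\|v_{ij}\|^2o_{ij}o_{ij}^\top\Big\|\le4.04.$$

Each $G_{ij}$ is the outer product of a vector of norm at most $\sqrt2$. Round these vectors to logarithmically many bits, so that $\sum G_{ij}^2$ and every signed sum change by at most $10^{-3}$ in norm. Apply Fact 2 to the rounded matrices and use its signs in the unrounded $T_i$. The value is at most

$$(\beta\sqrt{4.041}+10^{-3})^2\tau\le4.1\,\beta^2\tau\le8.5\,\beta^2\ell.$$

The better of Steps 3 and 4 has value at most $c_k\ell/2$. □

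### A.4 PROOF OF THEOREM 2

**Lemma A.6** (Restoring admissibility)**.** *A pair with $U^\top W+W^\top U=2I$ and cost $p$ can be converted to an admissible pair of cost at most $2p$.*

*Proof.* Put $a=U^\top A^{-1}U$, $b=W^\top AW$, $g=U^\top W$, and $c=2+p$. Then $a+b\preceq cI$. Since $g-I$ is skew-symmetric, $h=g^\top g\succeq I$. In particular, $W$ has full column rank and $b\succ0$.

The Gram matrix $\begin{pmatrix}a&g\\g^\top&b\end{pmatrix}$ is positive semidefinite, so $gb^{-1}g^\top\preceq a$. Hence

$$gb^{-1}g^\top+b\preceq cI=\tfrac c2(g+g^\top).$$

This inequality is equivalent to $\|b^{-1/2}gb^{-1/2}-\frac c2I\|^2\le c^2/4-1$. The norm is unchanged by transposition, so we also have $g^\top b^{-1}g+b\preceq cI$.

Next, $b+b^{-1}\succeq2I$ gives $a\preceq cI-b\preceq b^{-1}+pI$. Combining these bounds,

$$g^\top ag+b\preceq cI+ph\preceq(2+2p)h.$$

The block-diagonal matrices $U'=Ugh^{-1/2}$ and $W'=Wh^{-1/2}$ satisfy $U'^\top W'=I$. The last inequality bounds their cost by $2p$. □

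*Proof of Theorem 2.* **Step 1: Uncoupled directions.** Let $\mathcal N_i=\bigcap_{j\ne i}\ker A_{ji}$. In each group, use a basis adapted to $\mathcal N_i$ and its $A_{ii}$-orthogonal complement. Such changes of basis preserve budgets and contraction factors. We obtain $A=A^0\oplus A'$, where $A^0$ is block diagonal and all the spaces $\mathcal N_i$ of $A'$ are zero. Cap each budget at the new group size.

A preconditioner $M'$ for $A'$ gives $A^0\oplus M'$ with the same contraction factor. Conversely, let $P$ have budget $k$ and let $P'$ be its principal submatrix on the coordinates of $A'$. Then $P'$ has the capped budget, and $I-A'^{1/2}P'A'^{1/2}$ is a compression of $I-A^{1/2}PA^{1/2}$. The inverse of any $M\in\mathcal M_k$ also has budget $k$, because $MW_0=U_0$ implies $M^{-1}U_0=W_0$. It therefore suffices to treat $A'$, which we rename $A$.

If all $d_i=0$, return $M=A$ and $\ell=0$. Otherwise omit the groups with $d_i=0$ from the sum in Eq. (7). The matrices $F_i$ in Eq. (6) are injective, since $F_i(u;w)=0$ means $E_iu=AE_iw$ and forces $w\in\mathcal N_i$. Apply Proposition A.1.

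**Step 2: Lower bounds.** For $P$ as in (c), choose $d_i$ independent columns annihilated by its $i$th off-diagonal block column, and collect them in $U_0$. Then $PU_0$ is block diagonal. Lemma A.1 gives $\ell\le\omega\le\psi(\|I-PA\|_A)$. This proves (c) and the lower bound in (a).

**Step 3: Upper bounds.** Lemma A.6 and Theorem 1 give $\psi(\varepsilon_k)\le2\omega\le24\ell$. Applied to the computed allocation, they give $M\in\mathcal M_k$ with $\psi(\varepsilon(M))\le c_k\ell\le c_k\psi(\varepsilon_k)$.

The function $\varepsilon^2=1-(1+\psi/2)^{-2}$ is increasing and concave in $\psi$ and vanishes at zero. This proves the first bound in Eq. (5). For $f(z)=z+z^{-1}-2$ and $c,z\ge1$,

$$f(cz)-cf(z)=(c-1)\Big(2-\frac{c+1}{cz}\Big)\ge0.$$

Thus $f(\sqrt{\kappa(M)})\le\psi(\varepsilon(M))\le c_kf(\sqrt{\kappa_k})\le f(c_k\sqrt{\kappa_k})$, which proves the second. □

### A.5 PROOF OF THEOREM 3

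*Proof.* **Step 1: Construction.** Take a formula as in Fact 4. After repeatedly eliminating pure literals, each literal occurs at most twice. Create a task group for each variable, with coordinates labeled by its two literals. Create a task group for each clause, with one coordinate per literal in it. Give every task group the budget $n_i-1$.

Join each clause coordinate labeled $\lambda$ to the variable coordinate labeled $\neg\lambda$. This graph has maximum degree at most two. Its adjacency matrix $B$ has zero diagonal blocks. Take its unsigned edge–vertex incidence matrix and append coordinate rows until every column has squared norm two. The result $G$ satisfies $G^\top G=2I+B$ and $\|G\|\le2$. Set

$$A=\begin{pmatrix}I&\eta G\\ \eta G^\top&I\end{pmatrix}\succ0,\qquad\eta=10^{-3}.$$

The rows of $G$ index the shared coordinates. Each is a group of size one and budget one. For unit vectors $w_i$ in the task groups and $W=\operatorname{diag}(w_i)$,

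$$\|GW\|^2=2+\lambda_{\max}(W^\top BW).$$

**Step 2: Satisfiable formulas.** Fix a satisfying assignment, and let each $w_i$ be the coordinate vector of a true literal. Then $W^\top BW=0$. Obtain $M$ from $A$ by replacing $G$ with $G(I-WW^\top)$. This matrix has budget $k$ and satisfies $M\succeq(1-2\eta)I$ and $\|A-M\|=\sqrt2\,\eta$. Hence

$$\varepsilon_k\le\|M^{-1/2}(A-M)M^{-1/2}\|\le\frac{\sqrt2\,\eta}{1-2\eta}<1.418\,\eta.$$

**Step 3: Unsatisfiable formulas.** Let $M\in\mathcal M_k$. In each task group, choose a unit vector $w_i$ annihilated by the off-diagonal block column of $M$. For each variable, declare true a literal whose coordinate has magnitude at least $1/\sqrt2$.

Some clause is false, and one of its coordinates has magnitude at least $1/\sqrt3$. The entry of $W^\top BW$ for this clause and the corresponding variable is a single product, of magnitude at least $1/\sqrt6$. Since the diagonal is zero, $\lambda_{\max}(W^\top BW)\ge1/\sqrt6$.

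The shared coordinates are $M$-orthogonal to the range of $W$. Equation (9) therefore gives

$$\varepsilon(M)\ge\eta\|GW\|\ge\eta\sqrt{2+1/\sqrt6}>1.551\,\eta.$$

The ratio $1.551/1.418$ exceeds $1.09$. □

### A.6 PROOF OF THEOREM 4

*Proof.* Put $s=\lambda_{\max}(A_-^{-1}A_+)^{1/2}$. Fix any $M'\in\mathcal M_k$ and let $\zeta=\sqrt{\kappa_\pm(M')}$. After scaling, $A_+/\zeta\preceq M'\preceq\zeta A_-$, so $s\le\zeta$. If all $d_i=0$, then $M=A_+$ is optimal and we go to Step 3.

**Step 1: Allocation.** For the groups with $d_i\ge1$, keep $J_i$ from Eq. (6) and use the injective maps

$$F_i(u;w)=(A_-^{-1/2}E_iu;\ A_+^{1/2}E_iw).$$

The objective in Eq. (7) becomes $\|U^\top A_-^{-1}U+W^\top A_+W\|$. Choose uncoupled directions $W$ of $M'$ with $W^\top M'W=I$, and put $U=M'W$. Both terms are at most $\zeta I$, so $\omega\le2\zeta$.

Proposition A.1 thus returns a pair with value at most $c_k\zeta$. For that pair, $g=U^\top W$ has symmetric part $I$, so $\|g^{-1}\|\le1$. Replacing $U$ by $Ug^{-\top}$ gives an admissible pair, whose value $p$ satisfies $0<p\le2c_k\zeta$.

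**Step 2: Extension.** Set $z=p+s$, $B_0=A_+/z$, and $B_1=zA_-$. Since $z>s$, we have $B_0\prec B_1$. To verify Eq. (10), evaluate its left side on a vector $y$, and put $u=Uy$ and $w=Wy$.

Choose a basis in which $A_-=I$ and $A_+=\operatorname{diag}(a_j^2)$ with $1\le a_j\le s$, and express $u$ in the dual basis. With $t=a_j/z$ and $v_j=a_jw_j$, coordinate $j$ contributes

$$\frac{(u_j-tv_j)^2}{z(1-t^2)}+\frac{v_j^2}{z}=\frac{u_j^2-2tu_jv_j+v_j^2}{z(1-t^2)}\le\frac{u_j^2+v_j^2}{z-s}.$$

The sum is at most $p\|y\|^2/(z-s)=\|y\|^2$. Lemma A.2 gives $M\in\mathcal M_k$ with $A_+/z\preceq M\preceq zA_-$. Hence $\kappa_\pm(M)\le z^2\le(2c_k+1)^2\zeta^2$. The construction does not depend on $M'$, so we may take the infimum over $M'$.

**Step 3: Global convergence.** Scale $M$ so that $\lambda_{\min}(M^{-1}A_-)+\lambda_{\max}(M^{-1}A_+)=2$. The errors $e_t=\theta_t-\theta_*$ satisfy

$$e_{t+1}=(I-M^{-1}\bar H_t)e_t,\qquad \bar H_t=\int_0^1\nabla^2L(\theta_*+re_t)\,dr.$$

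Since $A_-\preceq\bar H_t\preceq A_+$, the $M$-norm of this iteration matrix is at most $(\kappa_\pm(M)-1)/(\kappa_\pm(M)+1)$. □
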